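# Transfer without Model Selection: Self-Correction of Two-Layer Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a predictor under distribution shift depends on the model class from which it was selected, and in general no learner can adapt to this dependence. We show that the dependence can be removed after training, in polynomial time. The regression function may be any two-layer network with Lipschitz activations, and the source is Gaussian or Gaussian-smoothed.

Our procedure receives, as a black box, an *arbitrary* predictor whose source error $\epsilon$ is below an inverse-polynomial threshold. It evaluates the predictor only at source-like points, and returns one with error $\epsilon^{1/\rho}$, $\rho=O(\sigma^2)$, on *every* $\sigma$-subgaussian target. It uses no target data and does not know $\sigma$. The exponent is optimal up to a constant factor, even for an oracle that knows the target and the right model. No such procedure exists when the regression function has three layers.

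## 1 Introduction

A predictor fitted on a *source* distribution $P$ is often used on a different *target* distribution $Q$. Two models that fit $P$ equally well may behave very differently on $Q$, so source data alone seem a poor guide for choosing between them.

Hanneke, Kpotufe and Mahdaviyeh (2023) made this precise for a hierarchy of models $\mathcal H_1\subset\mathcal H_2\subset\cdots$. Each level has its own *transfer exponent* $\rho_i$, which converts a source error $\epsilon$ into a target error of order $\epsilon^{1/\rho_i}$. An oracle would pick the level with the best tradeoff. They prove that, when target data are scarce, no learner can match this oracle in general, and they leave open whether further structure controls the gap. Their motivating case is the choice of a neural network architecture.

In that case the difficulty is severe. A three-layer network can be exponentially accurate on $N(0,I_d)$ and wrong by a constant on $N(0,4I_d)$, even when the truth is a single neuron (Example 1). One can try to stay inside the smallest model containing the truth, as their procedure does. But fitting a narrow network is a nonconvex problem, and large models are often used because they are easier to fit.

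We instead place the structure on the regression function and none on the hierarchy. The learner fits the source with any model it likes, and the result is then *corrected*.

**Main Results.** Let the regression function $f^*$ be a two-layer network of size at most $k$ on $\mathbb R^d$. Its activations are unknown, and its weights need not be separated or linearly independent. Write $\mathcal E_P,\mathcal E_Q$ for squared error under source and target.

- *Every model transfers after correction.* A polynomial-time procedure turns any $\hat f$ with $\mathcal E_P(\hat f)\le\epsilon$ into a predictor $\tilde f$ with
$$\mathbb E\,\mathcal E_Q(\tilde f)\le\epsilon^{1/\rho},\qquad\rho=O(\sigma^2),$$
for every $\sigma$-subgaussian $Q$, once $\epsilon$ is below an inverse polynomial in $k$ and $d$ (Theorem 2). The target may be singular with respect to the source. The exponent depends neither on $d$ and $k$ nor on the class that produced $\hat f$.

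- *Source validation suffices.* Consequently, one can select a model on source data alone and then correct it (Theorem 3). Any polynomial source rate becomes a target rate $n_P^{-\Omega(1/\sigma^2)}$. An oracle can improve only the constant in this exponent (Theorem 1).

- *Learning from inexact queries.* The same procedure learns any two-layer network with Lipschitz activations in polynomial time, from non-adaptive queries with inverse-polynomial errors. The result is accurate even at an adversarially chosen point of the unit ball (Corollary 1).

- *Limits of correction.* The target must have Gaussian tails. Correction is impossible if the truth has three layers, or if only its sign is observed. No *linear* correction has a dimension-free exponent (Proposition 1).

**Related Work.** Transfer exponents and moduli (Hanneke and Kpotufe, 2019, 2024) are suprema over a hypothesis class. Bounds of this kind without bounded density ratios are known for additive models (Dong and Ma, 2022), low-degree polynomials (Kalavasis, Zadik and Zampetakis, 2024) and sparse Fourier sums on the line (Zhang, 2026). In each case the *predictor* must lie in the restricted class. Chandrasekaran et al. (2025) learn neural networks under shift using unlabeled target data, with a learner that may reject when the marginals differ.

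Self-correction goes back to Blum, Luby and Rubinfeld (1993). Closest in aim is the work of Goldwasser et al. (2025), who repair a black-box predictor when the truth is nearly linear, polynomial or Fourier-heavy. For query learning, Chen, Klivans and Meka (2021) give a polynomial-time algorithm for two-layer ReLU networks, with exact queries and error measured under the Gaussian. Diakonikolas et al. (2024) allow agnostic noise and general activations, in time that is not jointly polynomial in the width and the accuracy.

Several of our tools come from elsewhere. Our table of values is a Hankel matrix, as in the learning of weighted automata (Beimel et al., 2000). Netanyahu et al. (2023) use low rank for extrapolation. Barycentric spanners are due to Awerbuch and Kleinberg (2008). Convex programs that keep errors from compounding along a sequence appear in Liu and Moitra (2025) and Golowich, Liu and Shetty (2025), and Lemma 3 is of this type. Our analysis also relies on the solution of Talagrand's convexity problem by Hua, Song and Tudose (2026). The new step is to reach an unknown target using only queries that look like source points.

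**Paper Organization.** Section 2 gives the setting and some intuition. Section 3 states the results and Section 4 proves them. One approximation lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** Throughout, $G\sim N(0,I_d)$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants.

**Definition 1.** The class $\mathcal N_k$ of **two-layer networks of size $k$** consists of the functions
$$f(x)=\sum_{\nu=1}^k g_\nu(\langle w_\nu,x\rangle),\qquad |w_\nu|=1,\qquad\sum_{\nu=1}^k\big(|g_\nu(0)|+\mathrm{Lip}(g_\nu)\big)\le k .$$

Thus $k$ bounds both the width and the total weight. Every two-layer network with ReLU, sigmoid or other Lipschitz activations lies in some $\mathcal N_k$.

**Definition 2.** The **subgaussian norm** of a random vector $V$ is
$$\|V\|_\psi=\inf\Big\{s>0:\ \sup_{|w|=1}\mathbb E\,e^{\langle w,V\rangle^2/s^2}\le2\Big\}.$$
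We call $V$, or its law, **$\sigma$-subgaussian** if $\|V\|_\psi\le\sigma$.

We use the following standard facts, none of which needs independence.

- The triangle inequality holds, and $\|\beta V\|_\psi\le\|V\|_\psi$ for every *random* scalar $\beta\in[-1,1]$.
- We have $\|G\|_\psi\le2$, and $\|V\|_\psi\le2r$ if $|V|\le r$ almost surely.
- For unit $w$, $\Pr(|\langle w,V\rangle|\ge t)\le2\exp(-t^2/\|V\|_\psi^2)$.

**Transfer Setting.** Source and target share a regression function $f^*$ and have marginals $P$ and $Q$. For a predictor $h$, let
$$\mathcal E_\mu(h)=\mathbb E_\mu(h-f^*)^2,\qquad\bar{\mathcal E}_P(h)=\mathbb E_P\min\{(h-f^*)^2,1\}\le\mathcal E_P(h).$$

**Assumption 1.** We have $f^*\in\mathcal N_k$ for a known upper bound $k$. The source $P$ is the law of $Z+G$, where $Z$ is subgaussian and independent of $G$. The learner can obtain one draw of $Z$.

The basic case is $Z=0$, a standard Gaussian source. Other noise levels reduce to this form by rescaling.

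**Model Selection Setting.** The learner may fit any hierarchy $\{\mathcal H_i\}$ to the source data. A level containing $f^*$ has transfer exponent $\rho_i$, with coefficient $C_i$, if $\mathcal E_Q(h)\le C_i\,\mathcal E_P(h)^{1/\rho_i}$ for all $h\in\mathcal H_i$. We assume nothing about these quantities.

**Definition 3.** A **corrector** is a randomized procedure that receives a number $\epsilon$ and black-box access to a function $\hat f$, and returns a predictor $\tilde f$.

In running times, an evaluation of $\hat f$, a Gaussian draw and an arithmetic operation each count as one step.

### 2.2 Examples and Intuition

**Example 1 (A Third Layer Destroys Transfer).** Let $P=N(0,I_d)$, $Q=N(0,4I_d)$ and $d\ge2$. Put
$$S(x)=\frac1d\sum_{\nu=1}^d(x_\nu)_+,\qquad D(x)=\big(S(x)-\tfrac12\big)_+ .$$
The function $S$ is $d^{-1/2}$-Lipschitz, $\mathbb E_PS=(2\pi)^{-1/2}\in(0.398,0.4)$, and $S(2x)=2S(x)$. Gaussian concentration and Jensen's inequality give
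$$P(D\ne0)\le e^{-d/200},\quad\mathbb E_PD^2\le e^{-d/200},\quad Q(D=0)\le e^{-d/100},\quad\mathbb E_QD^2\ge\tfrac1{16}.\tag{1}$$
If a level contains both $f^*$ and $f^*+D$, then $C_i\,\epsilon^{1/\rho_i}\ge1/16$ for every $\epsilon\ge e^{-d/200}$. Source validation cannot separate these two predictors with fewer than exponentially many samples.

**Example 2 (Why Correction Is Possible).** Suppose $f^*$ is a sum of $N$ complex exponentials. Then the kernel $f^*(a+b)$ has rank at most $N$. If $a$ and $b$ are independent $N(0,I_d/2)$ vectors, then $a+b$ is a standard Gaussian source point, so $\hat f$ gives reliable entries of this kernel. The entries stay reliable after a *short* shift $s$.

Comparing the tables $\hat f(a_i+b_l)$ and $\hat f(a_i+b_l+s)$ reveals how a short translation acts on the span of the translates of $f^*$. Many short translations add up to a long one, which reaches the target. The danger is that errors grow exponentially with the number of steps. We show that they grow only polynomially.

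## 3 Overview of Results

### 3.1 Lower Bound for a Known Model

We first record what an oracle can hope for.

**Theorem 1.** Let $P=N(0,I_d)$ and $Q=N(0,\lambda I_d)$ with $\lambda\ge1$. The following hold even for procedures that know $k$ and $Q$ and have unlimited time.

(i) For every corrector and $\epsilon\in(0,1)$, there are $f^*\in\mathcal N_k$ and $\hat f$ with $\bar{\mathcal E}_P(\hat f)\le\epsilon$ and $\mathbb E\,\mathcal E_Q(\tilde f)\ge c\lambda k^2\epsilon^{2/\lambda}$.

(ii) Every learner given $n_P\ge1$ noiseless source examples has expected target error at least $c\lambda k^2(2n_P)^{-2/\lambda}$ for some $f^*\in\mathcal N_k$.

This target has $\sigma^2\asymp\lambda$. So an exponent of order $\sigma^2$ is unavoidable. For large $k$, nothing useful can be guaranteed until $\epsilon\le(k\sigma)^{-c\sigma^2}$.

### 3.2 Upper Bound

For a sufficiently large universal constant $C_0$, define
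$$\rho=\rho(\sigma)=C_0\sigma^2,\qquad\epsilon_0(\sigma)=\min\big\{(2d)^{-C_0},\ (2k\sigma)^{-\rho}\big\}.$$

**Theorem 2 (Correction).** Under Assumption 1 there is a corrector with the following properties, for every $\epsilon\le(2d)^{-C_0}$.

(i) It evaluates $\hat f$ at no more than $1/\epsilon$ points, all chosen in advance. Building $\tilde f$ and evaluating it at any point take time polynomial in $1/\epsilon$.

(ii) Let $\hat f$ be independent of the corrector's draws, with $\mathbb E\,\bar{\mathcal E}_P(\hat f)\le\epsilon$. Let $\sigma\ge\max\{1,\|Z\|_\psi\}$ satisfy $\epsilon\le\epsilon_0(\sigma)$. Then every $\sigma$-subgaussian random vector $X$ satisfies
$$\mathbb E\big(\tilde f(X)-f^*(X)\big)^2\le\epsilon^{1/\rho}.$$
The vector $X$ may depend on $\hat f$ and on the corrector's draws.

In particular, $\mathbb E\,\mathcal E_Q(\tilde f)\le\epsilon^{1/\rho}$ for every $\sigma$-subgaussian $Q$. The corrector is the same for all $\sigma$, so it adapts to the transfer distance. By Theorem 1, the exponent and the threshold $(2k\sigma)^{-\rho}$ have the right order. We have not optimized the constants, which are very large.

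Theorem 2 applies to any source learner with a known error bound, whatever its hierarchy, selection rule or label noise. For fixed $\sigma$, it is therefore a polynomial-time reduction from transfer learning to ordinary improper learning on the source. With noiseless labels, the error bound can be read from the data.

**Theorem 3 (Adaptive Model Selection).** Under Assumption 1, let $\hat f_1,\dots,\hat f_L$ be arbitrary predictors, for instance one from each level of a hierarchy. Suppose $n_P$ fresh noiseless source examples are given. For $\tau\in(0,1)$, put
$$r=\min_i\mathcal E_P(\hat f_i)+\sqrt{2\ln(2L/\tau)/n_P}.$$
There is a procedure, running in time polynomial in $n_P,L,d$, with the following guarantee. With probability at least $1-\tau$ over the examples,
$$\mathbb E\,\mathcal E_Q(\tilde f)\le r^{1/\rho}$$
for every $\sigma\ge\max\{1,\|Z\|_\psi\}$ with $r\le\epsilon_0(\sigma)$ and every $\sigma$-subgaussian $Q$. The expectation is over the procedure's own draws.

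No transfer parameter of any level appears in this bound. If every level is as in Example 1, the best uncorrected bound needs an exponentially small source error, while Theorem 3 needs an inverse-polynomial one. This is consistent with the impossibility theorem of Hanneke et al. (2023), which makes no assumption like Assumption 1.

**Corollary 1 (Inexact Queries).** Let $f^*\in\mathcal N_k$ and $\gamma\in(0,1)$. Suppose we can query a function that is uniformly within $(\gamma/2kd)^{C}$ of $f^*$. Then non-adaptive queries and time polynomial in $k,d,1/\gamma$ produce $\tilde f$ with $\mathbb E(\tilde f(X)-f^*(X))^2\le\gamma$. This holds for $X\sim N(0,I_d)$, and for any $X$ in the unit ball, even one chosen after seeing $\tilde f$.

**Remark 1 (Scope).** If the actual source $P'$ only satisfies $P'\ge\pi P$ for some $\pi>0$, Theorem 2 still applies, since $\bar{\mathcal E}_P\le\bar{\mathcal E}_{P'}/\pi$. If the target has a different regression function $f_Q$, one adds $\|f^*-f_Q\|_{L^2(Q)}$ to the root mean squared error. For labels $Y\in\{\pm1\}$ with $\mathbb E[Y\mid X]=f^*(X)$, the classifier $\operatorname{sign}\tilde f$ has target excess risk at most $\mathcal E_Q(\tilde f)^{1/2}$.

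### 3.3 Limits of Correction

Call a corrector *linear* if, for each $\epsilon$ and each outcome of its draws, $\tilde f$ is a linear function of $\hat f$. Test-time averaging, kernel ridge smoothing with a fixed kernel, and polynomial interpolation are linear.

**Proposition 1.** Let $P=N(0,I_d)$ with $d\ge2$. In (ii) and (iii), let $Q=N(0,4I_d)$.

(i) *Tails.* Suppose a corrector guarantees target error $\epsilon^{1/\rho}$ on $\mathcal N_1$, for some $\rho>0$ and all small $\epsilon$. Then $Q(\langle w,x\rangle>b+1)\le e^{-b^2/(2\rho)}$ for all unit $w$ and all large $b$.

(ii) *Depth and signs.* If $f^*$ may be either of the three-layer networks $\pm D$, no corrector guarantees error below $1/16$ when $\epsilon\ge e^{-d/200}$. Also, there are two networks in $\mathcal N_d$ whose signs differ with probability at most $e^{-d/200}$ under $P$ and at least $1-e^{-d/100}$ under $Q$.

(iii) *Linearity.* Let $\epsilon=d^{-\lfloor\sqrt d\rfloor/2}$. For every linear corrector there are $f^*\in\mathcal N_1$ and $\hat f$ with $\mathcal E_P(\hat f)\le\epsilon$ and $\mathbb E\,\mathcal E_Q(\tilde f)\ge\epsilon^{10/\ln d}$.

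## 4 Analysis

### 4.1 Proofs for Upper-bounds

Put $n=\lfloor\epsilon^{-1/40}\rfloor$ and draw $z\sim Z$. The corrector makes predictions at several resolutions. It combines them by intersecting intervals, as in Lepski's method and in the procedure of Hanneke et al. (2023).

**Algorithm 1 (Corrected prediction at $x$).**

1. Set $I=[-k\ln n,\ k\ln n]$.
2. For $j=1,\dots,\lfloor\log_2n\rfloor$, run Algorithm 2. If it returns a value $u_j$ and $I$ meets $[u_j-2^{1-j},\,u_j+2^{1-j}]$, replace $I$ by the intersection.
3. Return the midpoint of $I$ as $\tilde f(x)$.

**Algorithm 2 (Prediction at resolution $j$).** Set $\eta=2^{-j}/(2k)$, $\delta=\eta/d$ and $\theta=(1-\eta^2)/2$.

1. *Tables, built once before any $x$ is seen.* Independently draw $a_1,\dots,a_n,b_1,\dots,b_n\sim N(0,\theta I_d)$ and $G_1,\dots,G_{n^{10}}\sim N(0,I_d)$. For each $s\in\{0,\pm\delta e_1,\dots,\pm\delta e_d\}$, form the $n\times n$ matrix
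$$H_s(i,l)=n^{-10}\sum_{r=1}^{n^{10}}\hat f(z+a_i+b_l+s+\eta G_r).$$
Round each entry to the nearest point of $n^{-3}\mathbb Z\cap[-n,n]$.

2. *Path.* Let $v=x-z-a_1-b_1$, $J=\max\{1,\lceil\|v\|_\infty/\delta\rceil\}$ and $T=Jd$. The path $y_0=0,y_1,\dots,y_T$ visits the points $\delta\lfloor rv/(J\delta)\rfloor$ for $r=0,\dots,J$, with the floor taken coordinatewise. It passes from each of these points to the next by updating the $d$ coordinates one at a time. Put $s_t=y_t-y_{t-1}$. If $T>\sqrt n$, return nothing, without building the path.

3. *Linear program.* Fix $\alpha_0=(1,0,\dots,0)\in\mathbb R^n$. Over $\alpha_1,\dots,\alpha_T\in\mathbb R^n$ with $\|\alpha_t\|_1\le n$, minimize
$$\max_{1\le t\le T}\ \big\|\alpha_t^\top H_0-\alpha_{t-1}^\top H_{s_t}\big\|_\infty .$$
Return the first entry $u_j$ of $\alpha_T^\top H_0$.

Since $\|v\|_\infty\le J\delta$, each step $s_t$ is one of the shifts in the tables. Each $y_t$ is within $2\delta$, in every coordinate, of some point $rv/J$. Therefore
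$$y_t=\beta_tv+\omega_t\ \text{ with }\ \beta_t\in[0,1],\ |\omega_t|\le\tfrac12,\qquad\text{and}\qquad|y_T-v|\le\eta.\tag{2}$$

The analysis uses a space of functions that the algorithm never computes. A linear space $W$ of continuous real functions on $\mathbb R^d$ is *translation-invariant* if $p(\cdot+y)\in W$ for all $p\in W$ and $y\in\mathbb R^d$. Write $f_\eta(x)=\mathbb Ef(x+\eta G)$.

**Lemma 1.** Let $f\in\mathcal N_k$, $0<\eta\le1$ and $R\ge1$. There are a translation-invariant space $W$ with $\dim W\le7kR^2/\eta$ and a function $F\in W$ such that
$$|F(x)-f_\eta(x)|\le5kRe^{-R^2/2}\qquad\text{whenever }\max_\nu|\langle w_\nu,x\rangle|\le R.$$

The proof truncates a Fourier series and is given in the Appendix.

**Definition 4.** Given $W$, a point $y$ is **$\Lambda$-spanned** by points $a_1,\dots,a_n$ if there is $\alpha\in\mathbb R^n$ with $\|\alpha\|_1\le\Lambda$ such that $p(y)=\sum_i\alpha_ip(a_i)$ for all $p\in W$.

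The next lemma shows that a Gaussian sample spans any subgaussian vector. It uses the following result.

**Three Gaussians Theorem** (Hua, Song and Tudose, 2026, Corollary 1.2). There is a universal $\kappa\in(0,1]$ with the following property. Let $V$ be a centered random vector in $\mathbb R^d$ with $\Pr(|\langle w,V\rangle|\ge t)\le2e^{-t^2/2}$ for all unit $w$ and all $t\ge0$. Then $\kappa V$ has the law of a sum of three, possibly dependent, standard Gaussian vectors.

**Lemma 2.** Let $W$ be translation-invariant with $\dim W\le N$, where $N\ge1$. Let $a_1,\dots,a_n$ be i.i.d. $N(0,\theta I_d)$ with $\theta\ge1/4$. Let $U$ be a random vector with $\|U\|_\psi\le\varsigma$, *which may depend on the $a_i$*. Put $q=3\lceil12\varsigma^2/\kappa^2\rceil$. Then for every integer $n'\ge1$,
$$\Pr\big(U\text{ is not }N^{q+1}\text{-spanned by }a_1,\dots,a_n\big)\le2N\Big(\frac q{n'}+\frac{(n')^q}{n}\Big).$$

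*Proof.* We begin with two observations.

(a) *A fresh draw from any distribution is $N$-spanned by $n$ independent draws, except with probability at most $N/n$.* Identify each of the $n+1$ points with its evaluation functional on $W$. Among these functionals, choose a basis of their span with maximal volume. By Cramer's rule, every other functional is a combination of this basis with coefficients in $[-1,1]$. So at most $N$ of the points fail to be $N$-spanned by the others. Exchangeability gives the claim.

(b) *If $y$ is $\Lambda$-spanned by a set $A$ and $y'$ is $\Lambda'$-spanned by $A'$, then $y+y'$ is $\Lambda\Lambda'$-spanned by $A+A'$.* Indeed, using translation invariance twice,
$$p(y+y')=\sum_{a\in A}\alpha_a\,p(a+y')=\sum_{a\in A}\sum_{a'\in A'}\alpha_a\alpha'_{a'}\,p(a+a').$$

Now let $\chi$ be an independent random sign, and put $\varsigma'=\kappa\sqrt{q\theta}/3\ge\varsigma$. The Three Gaussians Theorem applies to $\chi U/\varsigma'$. Enlarge the probability space by drawing the three Gaussians from their conditional law given their sum. Then
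$$\chi U=\frac q3\sqrt{\frac\theta q}\,\big(G^{(1)}+G^{(2)}+G^{(3)}\big)=Y_1+\dots+Y_q,$$
where each vector $\sqrt{\theta/q}\,G^{(\cdot)}$ is repeated $q/3$ times. Every $Y_r$ has law $N(0,(\theta/q)I_d)$.

Draw sets $A_1,\dots,A_q$, each of $n'$ points from this law, independently of each other and of everything else. By (a), each $Y_r$ is $N$-spanned by $A_r$, except with total probability $qN/n'$. In that case (b) shows that $\chi U$ is $N^q$-spanned by $A_1+\dots+A_q$.

Each of the $(n')^q$ points of this sumset has law $N(0,\theta I_d)$ and is independent of the $a_i$. By (a), all of them are $N$-spanned by the $a_i$, except with probability $(n')^qN/n$. Substituting these representations shows that $\chi U$ is $N^{q+1}$-spanned by the $a_i$. Conditioning on $\chi=1$ at most doubles the failure probability. ∎

The next lemma is deterministic. Spanning by the rows shows that the linear program has a good solution. Spanning by the columns shows that every good solution gives the right answer.

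**Lemma 3.** Let $W$ be translation-invariant and $F\in W$. In Algorithm 2, suppose that:

1. $|H_s(i,l)-F(z+a_i+b_l+s)|\le\xi$ for all $i,l,s$;
2. every $a_1+y_t$ is $n$-spanned by $a_1,\dots,a_n$;
3. every $b_1+y_T-y_t$ is $n$-spanned by $b_1,\dots,b_n$.

Then every optimal solution of the linear program gives
$$|u_j-F(z+a_1+b_1+y_T)|\le5Tn^2\xi.$$

*Proof.* Let $\alpha_t^*$ be the weights representing $a_1+y_t$, with $\alpha_0^*=\alpha_0$. The $l$-th entries of $\alpha_t^{*\top}H_0$ and of $\alpha_{t-1}^{*\top}H_{s_t}$ are both within $n\xi$ of $F(z+a_1+y_t+b_l)$. So the optimal value is at most $2n\xi$.

Let $(\alpha_t)$ be any optimal solution. Define the following elements of $W$:
$$p_t=\sum_i\alpha_{t,i}\,F(z+a_i+\cdot),\qquad\Delta_t=p_t-p_{t-1}(\cdot+s_t).$$
Condition 1 and the bound on the optimal value give $|\Delta_t(b_l)|\le4n\xi$ for every $l$. Applying condition 3 to $\Delta_t$,
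$$\big|p_t(b_1+y_T-y_t)-p_{t-1}(b_1+y_T-y_{t-1})\big|=|\Delta_t(b_1+y_T-y_t)|\le4n^2\xi .$$
These differences telescope, so $|p_T(b_1)-p_0(b_1+y_T)|\le4Tn^2\xi$. Finally, $p_0=F(z+a_1+\cdot)$ and $|u_j-p_T(b_1)|\le n\xi$. ∎

**Proof of Theorem 2.** Take $C_0\ge800$, so that $n\ge\epsilon^{-1/80}\ge(2d)^{10}$.

*Running time.* Over all resolutions there are at most $n^3$ table entries and at most $n^{13}\le1/\epsilon$ evaluations of $\hat f$. Each linear program has $O(n^{3/2})$ variables and constraints, with rational data of $O(\log n)$ bits. This proves (i).

*Parameters of the analysis.* Fix $\sigma$ and $X$, and run the algorithm at $x=X$. Let $q$ be the integer of Lemma 2 for $\varsigma=16\sigma$, so that $9000\sigma^2\le q\le C\sigma^2$. Define
$$m=n^{1/(42q)},\qquad R=\sigma\ln n,\qquad j_*=\lceil\log_2m\rceil .$$
Let $m_0$ be a large universal constant. Since $m\ge\epsilon^{-1/(3360q)}$, a large enough $C_0$ gives $m\ge(\epsilon^{-1/\rho})^{\log_2m_0}$. As $\epsilon^{-1/\rho}\ge2k\sigma$, we obtain
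$$m\ge\max\{m_0,\ k,\ \sigma,\ \epsilon^{-1/\rho}\}.\tag{3}$$
All numerical inequalities below hold once $m_0$ is large. In particular, $q\le m^3$, $\ln n\le m^3$, $R\le m^4$ and $m^{100}\le n$.

For each $j\le j_*$ we have $\eta\ge1/(4m^2)$. Lemma 1 gives a deterministic space $W$ of dimension at most $N=m^{12}$. It also gives $F\in W$ with $|F-f^*_\eta|\le n^{-3}$ wherever all projections on the $w_\nu$ are at most $R$ in absolute value. Note that $N^{q+1}\le n$.

Write $x'=z+a_1+b_1+y_T$. By (2), $|x'-X|\le\eta$. We now define four events, each required at all resolutions $j\le j_*$.

*Event 1: every evaluation of $\hat f$ is within $n^{-3}$ of $f^*$.* At a point drawn from $P$, this fails with probability at most $n^6\epsilon$, by Markov's inequality. Each query point has the law of $Z+G+s$ with $|s|\le1$. The likelihood ratio of $G+s$ to $G$ has second moment $e^{|s|^2}\le4$. By Cauchy–Schwarz, each query fails with probability at most $2n^3\sqrt\epsilon\le2n^{-17}$. So the event fails with probability at most $2n^{-4}$.

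*Event 2: for every table entry, the corresponding average of $f^*$ is within $n^{-3}$ of $f^*_\eta(z+a_i+b_l+s)$.* Minkowski's inequality gives, for every $y$,
$$\mathbb E\big(f^*(y+\eta G)-f^*(y)\big)^2\le(k\eta)^2\le1.\tag{4}$$
By Chebyshev's inequality, the event fails with probability at most $n^3\cdot n^6/n^{10}=1/n$.

*Event 3: nothing is large.* We require that the points $z+a_i+b_l+s$ and $x'$ have all projections on the $w_\nu$ in $[-R,R]$, that $\|v\|_\infty\le R$, and that $|f^*(X)|\le k\ln n$. The vectors involved have subgaussian norm at most $6\sigma$. The scalar $f^*(X)$ has subgaussian norm at most $2k\sigma$, and $\ln n\ge q$. So each of these at most $n^5$ inequalities fails with probability at most $2n^{-10}$.

*Event 4: conditions 2 and 3 of Lemma 3 hold.* By (2), $\|y_t\|_\psi\le\|v\|_\psi+1\le7\sigma$, *even when the index $t$ is random*. Let $t$ be the first index at which condition 2 fails, or $0$ if there is none, and apply Lemma 2 to $U=a_1+y_t$. Treat condition 3 in the same way, with $U=b_1+y_T-y_t$ and the sample $b_1,\dots,b_n$. In both cases $\|U\|_\psi\le16\sigma$. With $n'=\lceil m^{40}\rceil\le m^{41}$, the event fails with probability at most
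$$j_*\cdot4m^{12}\big(m^{-37}+m^{-q}\big)\le8m^{-24}.$$

All four events therefore hold with probability at least $1-m^{-22}$.

*Error when the events hold.* Fix $j\le j_*$. Then $T\le d(R/\delta+1)\le5m^6d^2\le\sqrt n$, so Algorithm 2 returns a value. Before rounding, each table entry is at most $k(1+R)+2\le n$ in absolute value, so rounding changes it by at most $n^{-3}$. Hence condition 1 of Lemma 3 holds with $\xi=4n^{-3}$.

By (4), $|f^*_\eta-f^*|\le k\eta$, and $f^*$ is $k$-Lipschitz. Thus
$$\begin{aligned}|u_j-f^*(X)|&\le|u_j-F(x')|+|F(x')-f^*_\eta(x')|+|f^*_\eta(x')-f^*(X)|\\&\le20n^{-1/2}+n^{-3}+2k\eta\ \le\ 2^{1-j}.\end{aligned}$$
So $f^*(X)$ lies in the initial interval of Algorithm 1 and in each of the first $j_*$ intervals. After step $j_*$, the interval $I$ contains $f^*(X)$ and has length at most $4/m$. Later steps only shrink $I$. Hence $|\tilde f(X)-f^*(X)|\le4/m$, whatever happens at finer resolutions.

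*Conclusion.* We always have $|\tilde f|\le k\ln n\le m^4$, so $\tilde f(X)-f^*(X)$ has $L^4$ norm at most $2m^4$. By Cauchy–Schwarz and (3),
$$\mathbb E\big(\tilde f(X)-f^*(X)\big)^2\le\frac{16}{m^2}+4m^8\cdot m^{-11}\le\frac1m\le\epsilon^{1/\rho}.\qquad∎$$

**Proof of Theorem 3.** Let $\hat e_i$ be the empirical mean of $\min\{(\hat f_i-f^*)^2,1\}$, and put $\Delta=\sqrt{\ln(2L/\tau)/(2n_P)}$. Let $\hat\imath$ minimize $\hat e_i$, and set $\hat\epsilon=\hat e_{\hat\imath}+\Delta$. Apply the corrector to $\hat f_{\hat\imath}$ with parameter $\hat\epsilon$, or return $0$ if $\hat\epsilon>(2d)^{-C_0}$. Since $\hat\epsilon\ge\Delta$, this takes polynomial time.

By Hoeffding's inequality, with probability at least $1-\tau$ we have $|\hat e_i-\bar{\mathcal E}_P(\hat f_i)|\le\Delta$ for all $i$. Then $\bar{\mathcal E}_P(\hat f_{\hat\imath})\le\hat\epsilon\le r$, and Theorem 2 applies conditionally on the examples. ∎

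**Proof of Corollary 1.** Apply Theorem 2 with $Z=0$, $\sigma=2$ and $\epsilon=(\gamma/4kd)^{4C_0}$. Both choices of $X$ are $2$-subgaussian. Once the tables are built, no further queries are made. ∎

### 4.2 Proofs for Lower-bounds

We repeatedly use that, for any functions $h$ and $f$,
$$\tfrac12\mathbb E_Q(h-f)^2+\tfrac12\mathbb E_Q(h+f)^2\ge\mathbb E_Qf^2.\tag{5}$$

**Proof of Theorem 1.** Let $b=\sqrt{2\ln(1/\epsilon)}$ and $f(x)=k(x_1-b)_+$. Then $\pm f\in\mathcal N_k$ and $P(f\ne0)\le\epsilon$. For a standard normal $\zeta$ and $t\ge0$,
$$\Pr(\zeta>t+1)\ge(2\pi)^{-1/2}e^{-(t+2)^2/2}\ge ce^{-t^2}.$$
Taking $t=b/\sqrt\lambda$ gives $\mathbb E_Qf^2\ge c\lambda k^2\epsilon^{2/\lambda}$.

For (i), the input $\hat f=0$ is admissible for both $f^*=f$ and $f^*=-f$, so (5) applies. For (ii), take $\epsilon=1/(2n_P)$. With probability at least $1/2$, all labels vanish under both choices of $f^*$, and (5) applies on this event. ∎

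**Proof of Proposition 1.** (i) Use $\hat f=0$, $f^*=\pm(\langle w,x\rangle-b)_+$ and $\epsilon=e^{-b^2/2}$. By (5),
$$Q(\langle w,x\rangle>b+1)\le\mathbb E_Q(f^*)^2\le\epsilon^{1/\rho}.$$

(ii) For the first claim, use $\hat f=0$ together with (1) and (5). For the second, take the networks $S-\frac12$ and $-\frac12$, and use (1).

(iii) Let $r=\lfloor\sqrt d\rfloor$, and put
$$A(x)=\frac1d\sum_{\nu=1}^d\big(\cos x_\nu-e^{-1/2}\big),\qquad h=4^{-r}A^r .$$
Hoeffding's inequality gives $\mathbb E_PA^{2r}\le2\,r!\,(2/d)^r$, so $\mathbb E_Ph^2\le(r/d)^r\le\epsilon$. Since $|\mathbb E_QA|=e^{-1/2}-e^{-2}\ge0.4$, Jensen's inequality gives $\mathbb E_Qh^2\ge100^{-r}\ge\epsilon^{10/\ln d}$.

Expanding products of cosines writes $A^r$ as a finite combination of functions $\cos\langle u,x\rangle$ with $|u|\le r$. The coefficients have total absolute value at most $2^r$. The functions $\pm2^{-r}\cos\langle u,x\rangle$ and $0$ lie in $\mathcal N_1$. So $h=\sum_i\pi_if_i$ is a convex combination of elements of $\mathcal N_1$.

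When $f^*=f_i$, give the corrector the input $\hat f_i=f_i-h$, which has source error at most $\epsilon$. Since $\sum_i\pi_i\hat f_i=0$, linearity gives $\sum_i\pi_i(\tilde f_i-f_i)=-h$. By convexity, some $i$ has expected target error at least $\mathbb E_Qh^2$. ∎

## Conclusion

When the truth is a two-layer network and the source is Gaussian-smoothed, the choice of model need not limit transfer. Any sufficiently accurate source predictor can be converted, in polynomial time and without target data, into one whose transfer exponent is within a constant factor of the oracle's.

The result does not make the source problem itself easy, and its constants are far from practical. Two questions remain open: whether correction is possible from samples of $Z+G$ without a draw of $Z$, and whether it extends to sources with no Gaussian component, such as general log-concave distributions.

## Appendix A: Proof of Lemma 1

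Let $g:\mathbb R\to\mathbb R$ be $L$-Lipschitz, and put $g_\eta(t)=\mathbb Eg(t+\eta\zeta)$ for a standard normal $\zeta$.

*Periodization.* Extend $g$ from $[-2R,2R]$ by repeated reflection. This gives an $L$-Lipschitz function $\bar g$ of period $8R$, with $|g(t)-\bar g(t)|\le2L(|t|-2R)_+$. So for $|t|\le R$,
$$|g_\eta(t)-\bar g_\eta(t)|\le2L\,\mathbb E(|\zeta|-R)_+\le2Le^{-R^2/2}.$$

*Truncation.* Write $\bar g(t)=\sum_{l\in\mathbb Z}c_le^{\mathrm i\omega lt}$ with $\omega=\pi/(4R)$. Parseval's identity gives $\sum_l\omega^2l^2|c_l|^2\le L^2$. By Cauchy–Schwarz,
$$\sum_{l\ne0}|c_l|\le\frac{\pi L}{\sqrt3\,\omega}\le3RL .$$
Smoothing multiplies $c_l$ by $e^{-\eta^2\omega^2l^2/2}$. For $|l|>M:=\lceil2R^2/\eta\rceil$, this factor is at most $e^{-R^2/2}$. Dropping these terms from $\bar g_\eta$ leaves a real trigonometric polynomial that is within $5RLe^{-R^2/2}$ of $g_\eta$ on $[-R,R]$.

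*Summation.* Since $|w_\nu|=1$, we have $f_\eta(x)=\sum_\nu(g_\nu)_\eta(\langle w_\nu,x\rangle)$. Apply the construction to each $g_\nu$, and let $F$ be the sum of the resulting functions of $\langle w_\nu,x\rangle$. The Lipschitz constants sum to at most $k$, which gives the stated error.

The function $F$ lies in the span $W$ of $\cos(\omega l\langle w_\nu,x\rangle)$ and $\sin(\omega l\langle w_\nu,x\rangle)$ for $0\le l\le M$ and $1\le\nu\le k$. This space is translation-invariant, and its dimension is at most $k(2M+1)\le7kR^2/\eta$. ∎
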